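# Performance Limits of Sparse Diffusion Adaptation over Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion LMS with a convex penalty is a standard way to exploit sparsity over adaptive networks. This article determines, up to universal constants, the smallest worst-case mean-square deviation that any convex penalty can deliver. The result holds for white Gaussian regressors, on every network, and for step-sizes up to a constant fraction of the LMS stability limit. The answer is an explicit function of the random walk defined by the combination weights, and the $\ell_1$ penalty attains it. For vectors of length $M$ with $s$ nonzero entries, the gain over unregularized diffusion is of order $(M/s)^{1/2}$ on well-connected networks and $(M/s)^{1/4}$ on long rings. On large grids of dimension two or more the gain tends to one, even if every node adapts its regularization parameter with knowledge of the true vector. The gains from sparsity and from cooperation therefore do not multiply. We then show that a change of variable removes this limit. The resulting strategy has LMS complexity, sets its own threshold, and gains a factor of order $M/(s\log M)$ at every node of every network.

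## I. Introduction

We study a network of $N$ nodes that estimate a common $M\times1$ vector $w^o$ from streaming linear measurements. The vector has at most $s$ nonzero entries. Two resources can reduce the error: each node can cooperate with its neighbors, and it can exploit the sparsity of $w^o$.

Diffusion LMS strategies [2], [3] use the first resource, and zero-attracting filters [4] use the second. Di Lorenzo and Sayed [1] combined them by inserting the subgradient of a general convex penalty into the adaptation step; see also [5]. They derived a condition under which the penalty lowers the mean-square deviation (MSD), and a rule for adapting its weight. Later work considered networks in which only some nodes regularize [6], smoothed penalties [7], and greedy alternatives [8].

The MSD expression in [1] contains two expectations under the unknown steady-state distribution of the nonlinear recursion. It therefore does not reveal how large the gain is, which penalty is best, or how the gain depends on the topology. A network that knew the support of $w^o$ would gain a factor of order $M/s$ on top of its cooperation gain. Errors proportional to $s\log M$ are known for centralized streaming methods [9], [10] and for distributed batch methods [11]. One might expect regularized diffusion to behave similarly.

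We show that it does not, for the following reason. A convex penalty that pulls hard on the zero entries must also bias the nonzero entries, which limits the force it can apply. At step-size $\mu$, the admissible force can cancel only the gradient noise that has stayed near a node for more than about $\mu^{-1}\sqrt{s/M}$ iterations. In a large network, cooperation has already dispersed most of that noise.

The contributions are: (a) matching lower and upper bounds on the best MSD under convex regularization, on every network; (b) a proof that, on homogeneous networks, no rule for adapting the regularization parameter improves this order, and that on large grids no rule gives any asymptotic gain; and (c) a self-tuning strategy that retains both gains on every network.

Several ingredients have precedents. The conflict between shrinkage and bias is known for the Laplace prior in Bayesian regression [12]. The noise variance of unregularized diffusion underlies the effective number of neighbors in [13]. A ring with an $\ell_1$ penalty resembles the random interfaces in a linear potential studied in [14]. The strategy in (c) thresholds a separate internal variable, as do the locally competitive algorithm [15] and dual averaging [16], [17]. It calibrates the threshold with artificial regressors, as in [18]. To our knowledge, (a) and (b) have no earlier counterpart, and the guarantee in (c) is new.

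Section II describes the strategies and the performance measure. Section III states the results, Section IV evaluates them on several topologies, and Section V concludes. The main proofs are in the appendices.

**Notation:** All data are real. We write $\|\cdot\|$ for the Euclidean norm, $\|y\|_{L^q}=(\mathbb E\|y\|^q)^{1/q}$, and $a_+=\max\{a,0\}$. The relation $a\lesssim b$ means that $a$ is at most a universal constant times $b$, and $a\asymp b$ means that $a\lesssim b\lesssim a$. The long-run average of a sequence is $\operatorname{avg}(a_i)=\limsup_n n^{-1}\sum_{i=1}^na_i$.

## II. Sparse Estimation over Adaptive Networks

At time $i\ge1$, node $k$ observes a $1\times M$ regressor $u_{k,i}$ and the measurement
$$d_k(i)=u_{k,i}w^o+v_k(i).$$

**Assumption 1 (White Gaussian data)** *The variables $u_{k,i}\sim\mathcal N(0,I_M)$ and $v_k(i)\sim\mathcal N(0,\sigma_k^2)$ are mutually independent, and $0<\sigma_{\min}\le\sigma_k\le\sigma_{\max}$.*

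### A. Regularized Diffusion Strategy

Let $A=[a_{l,k}]$ and $C=[c_{l,k}]$ be nonnegative $N\times N$ matrices whose columns add up to one. They weight the estimates and the data received from neighbors, respectively. We take $A$ irreducible and let $\pi$ be the positive probability vector with $A\pi=\pi$. For doubly stochastic $A$, we have $\pi_k=1/N$.

Let $f:\mathbb R^M\to\mathbb R$ be convex, and let $\partial f(w)$ denote a measurable choice of subgradient. The adapt-then-combine (ATC) strategy of [1] is as follows.

> **ATC sparse diffusion LMS.** Set $w_{k,0}=0$. For $i\ge1$, every node $k$ computes
> $$\begin{aligned}\psi_{k,i}&=w_{k,i-1}+\mu\sum_lc_{l,k}u_{l,i}^T[d_l(i)-u_{l,i}w_{k,i-1}]-\mu\gamma_{k,i}\,\partial f(w_{k,i-1}),\\ w_{k,i}&=\sum_la_{l,k}\psi_{l,i}.\end{aligned}\tag{1}$$

The regularization is *fixed* if $\gamma_{k,i}=\gamma\ge0$. It is *adaptive* if each $\gamma_{k,i}\ge0$ is an arbitrary function of $w^o$ and of all data in the network up to time $i$. This class includes the rule proposed in [1]. The zero-attracting (ZA) strategy uses $\partial f(w)=\operatorname{sign}(w)$.

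Let $x_{k,i}=w_{k,i}-w^o$, $\rho=1-\mu$, and $P=A^T$, where $P$ acts on the node index. Then $P\mathbf 1=\mathbf 1$ and $\pi^TP=\pi^T$, and (1) becomes
$$x_i=\rho Px_{i-1}+P\eta_i-F_i.\tag{2}$$
Here the gradient noise and the regularizing force are
$$\eta_{k,i}=\mu\sum_lc_{l,k}\big[(I-u_{l,i}^Tu_{l,i})x_{k,i-1}+u_{l,i}^Tv_l(i)\big],\qquad F_{k,i}=\mu\sum_la_{l,k}\gamma_{l,i}\,\partial f(w_{l,i-1}).$$

### B. Performance Measure and Noise Profile

A penalty could be tailored to one particular vector, so we evaluate it over all sparse vectors. For $1\le s\le M$, define
$$X_i^2=\sum_k\pi_k\mathbb E\|x_{k,i}\|^2,\qquad \mathrm{MSD}_s=\sup_{\|w^o\|_0\le s}\operatorname{avg}(X_i^2).$$
The average is the usual steady-state value whenever that value exists. Strategies are compared at the same $\mu$, which sets the speed at which they follow large changes in $w^o$.

The topology enters through the *noise profile*
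$$S_k(h)=\mu^2\sum_{t=1}^h\rho^{2t-2}q_k(t),\qquad q_k(t)=\sum_l\sigma_l^2\big([CA^t]_{l,k}\big)^2.\tag{3}$$
This is the variance, per entry at node $k$, caused by the measurement noise of the last $h$ iterations. If $C=I$, $A=A^T$ and $\sigma_k=\sigma$, then $q_k(t)/\sigma^2=[A^{2t}]_{k,k}$ is a return probability of the random walk on the network.

We call the network *homogeneous* if $q_k(t)$ does not depend on $k$. This holds when the weights and noise levels are invariant under a transitive group of symmetries.

Put $S(h)=\sum_k\pi_kS_k(h)$. Jensen's inequality gives $q_k(t+1)\le\sum_ja_{j,k}q_j(t)$, so $\sum_k\pi_kq_k(t)$ is nonincreasing. Consequently,
$$S(h)\ge(1-\rho^{2h})S(\infty),\qquad S(h)/h\ \text{ is nonincreasing}.\tag{4}$$

## III. Mean-Square Performance Limits

**Assumption 2 (Step-size)** *We have $0<\mu M\le c_0\,\sigma_{\min}^2/\sigma_{\max}^2$, where $c_0\le1/4$ is a sufficiently small universal constant.*

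A stand-alone LMS filter is mean-square stable for $\mu<2/(M+2)$. For comparable noise levels, Assumption 2 therefore covers a constant fraction of that range. It does not involve the size or the connectivity of the network.

Without regularization the MSD does not depend on $w^o$, and we denote it by $\mathrm{MSD}_{\rm dif}$. Appendix A verifies that
$$MS(\infty)\le\mathrm{MSD}_{\rm dif}\le\frac{MS(\infty)}{1-\epsilon},\qquad\epsilon=(M+1)\mu\le\tfrac12.\tag{5}$$

### A. Optimal Convex Regularization

Define
$$V_k(\gamma)=\sup_{h\ge1}\Big(\sqrt{S_k(h)}-\mu\gamma h\Big)_+^2,\qquad\boxed{D^\star=\min_{\gamma\ge0}\Big\{s\gamma^2+M\sum_k\pi_kV_k(\gamma)\Big\}.}\tag{6}$$
The first term is the squared bias caused by a force $\mu\gamma$ per entry. The second is the noise that this force has no time to cancel. The minimum exists by lower semicontinuity, and it is positive.

**Theorem 1 (Optimal MSD on every network)** *Let Assumptions 1 and 2 hold.*

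*(a) For every convex $f$ and every fixed $\gamma$, strategy (1) has $\mathrm{MSD}_s\ge D^\star/2$.*

*(b) The ZA strategy with $\gamma=\sqrt{D^\star/s}$ has $\mathrm{MSD}_s\lesssim D^\star$.*

**Proof.** See Appendix A for (a) and Appendix B for (b). ∎

The penalty in (a) need not be separable, symmetric or Lipschitz. The constant in (b) does not depend on $N$, $A$, $C$, $M$, $s$, $\mu$ or the noise levels.

**Remark 1:** The lower bound also applies to common nonconvex attractors. Replace $\partial f$ by an entrywise function $\varphi$ such that $|\varphi|\le1$, and $\varphi\ge1/3$ on some open interval of length $2\varepsilon$. The reweighted attractor of [1] has this form, with $\varphi(w)=\varepsilon\operatorname{sign}(w)/(\varepsilon+|w|)$. Appendix A shows that, for every fixed $\gamma$,
$$\mathrm{MSD}_s\ge\min\{s\varepsilon^2/8,\ D^\star/37\}.\tag{7}$$
Reweighting can help when all nonzero entries are much larger than $\varepsilon$. For fixed $\varepsilon$ and small $\mu$, however, it does not improve the worst-case order.

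### B. Adaptive Regularization Parameters

Let
$$K=\sqrt{M/s},\qquad h^\star=\lceil1/(\mu K)\rceil.$$
Since $\mu K\le1$, we have $\mu h^\star\le2/K$. Taking $h=h^\star$ in (6) gives $MS_k(h^\star)\le2MV_k(\gamma)+8s\gamma^2$ for every $\gamma$.

On a homogeneous network, choose $\gamma=\sqrt{S(h^\star)}/(\mu h^\star)$. By (4), the terms with $h\ge h^\star$ in $V_k(\gamma)$ vanish. Thus $V_k(\gamma)\le S(h^\star)$, and also $s\gamma^2\le MS(h^\star)$. We conclude that
$$D^\star\ge\tfrac18MS(h^\star)\ \text{ on every network},\qquad D^\star\le2MS(h^\star)\ \text{ on homogeneous networks}.\tag{8}$$
The next result shows that adaptation cannot improve this order.

**Theorem 2 (Limit of adaptive regularization)** *Let Assumptions 1 and 2 hold on a homogeneous network. For every convex $f$, every adaptive rule, every integer $h\ge1$, and every $\lambda>3$,*
$$\mathrm{MSD}_s\ge MS(h)\left(\frac{1-9/\lambda^2}{1+\sqrt\epsilon+\lambda\mu hK}\right)^2.\tag{9}$$
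*In particular, $\mathrm{MSD}_s\ge MS(h^\star)/400$.*

**Proof.** See Appendix A. ∎

### C. Gain over Unregularized Diffusion

Define the *sparsity gain* by $G=\mathrm{MSD}_{\rm dif}/\inf\mathrm{MSD}_s$, where the infimum is over convex $f$ and fixed $\gamma$.

**Corollary 1 (Sparsity gain)** *Under Assumptions 1 and 2, every network has $G\le40\sqrt{M/s}$. On a homogeneous network,*
$$\boxed{G\asymp\frac{S(\infty)}{S(h^\star)}\asymp\frac{\sum_{t\le\lceil1/\mu\rceil}q_k(t)}{\sum_{t\le h^\star}q_k(t)},}\tag{10}$$
*and (10) remains true if the infimum includes all adaptive rules.*

**Proof.** By (4), $S(h^\star)\ge(1-e^{-2/K})S(\infty)\ge0.86\,S(\infty)/K$. Combining this with (5), (8) and Theorem 1(a) gives the first claim. The first relation in (10) follows from (5), (8), Theorem 1(b) and Theorem 2. The second follows from (4) and the fact that $\rho^{2t-2}\asymp1$ for $t\le\lceil1/\mu\rceil$. ∎

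### D. A Strategy That Retains Both Gains

The limit above can be avoided by accumulating the increment of (1) in a different variable. Let $\operatorname{soft}(z;\gamma)$ apply $z_m\mapsto\operatorname{sign}(z_m)(|z_m|-\gamma)_+$ to each entry. If $w=\operatorname{soft}(z;\gamma)$, then $z-w$ is a subgradient of $\gamma\|\cdot\|_1$ at $w$. We evaluate the increment at $w$, as before, but add it to $z$.

To set the threshold, let $p=3+\lceil\log_2M\rceil$. Each node $l$ draws an independent artificial row regressor $\check u_{l,i}\sim\mathcal N(0,I_{2p})$, which accompanies its data. The corresponding $2p$ entries, denoted by $\check z$, contain only noise.

> **ATC dual diffusion LMS with adaptive threshold.** Set $z_{k,0}$, $\check z_{k,0}$ and $w_{k,0}$ to zero. For $i\ge1$, every node $k$ computes $e_{l,k}(i)=d_l(i)-u_{l,i}w_{k,i-1}$ and
> $$\begin{aligned}\psi_{k,i}&=z_{k,i-1}+\mu\sum_lc_{l,k}u_{l,i}^Te_{l,k}(i)-\mu(z_{k,i-1}-w_{k,i-1}),\\ \check\psi_{k,i}&=\rho\check z_{k,i-1}+\mu\sum_lc_{l,k}\check u_{l,i}^Te_{l,k}(i),\\ (z_{k,i},\check z_{k,i})&=\sum_la_{l,k}(\psi_{l,i},\check\psi_{l,i}),\\ w_{k,i}&=\operatorname{soft}\big(z_{k,i};\,2\|\check z_{k,i}\|\big).\end{aligned}\tag{11}$$

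Compared with (1), each message carries only $O(\log M)$ additional numbers. The threshold uses no knowledge of $s$, of the noise levels, or of the global topology.

**Theorem 3 (Both gains at every node)** *Let Assumption 1 hold, let $\|w^o\|_0\le s$, and suppose that $\mu sp\le\sigma_{\min}^2/(512\sigma_{\max}^2)$. On every network, strategy (11) satisfies, for all $k$ and $i$,*
$$\mathbb E\|w_{k,i}-w^o\|^2\le4(1-\mu)^i\|w^o\|^2+256\,sp\,S_k(\infty).\tag{12}$$

**Proof.** See Appendix C. ∎

**Remark 2:** Diffusion LMS restricted to a known support of size $s$ has a steady-state error of at least $sS_k(\infty)$ at node $k$. Bound (12) is within a factor $O(\log M)$ of this oracle, as in the thresholding inequality of [19]. Theorem 3 does not require Assumption 2. It permits step-sizes of order $1/(s\log M)$, at which stand-alone LMS diverges when $M\gg s\log M$.

## IV. Examples

Throughout this section, $C=I$ and $\sigma_k=\sigma$.

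*Example 1: Fully connected network.* If $a_{l,k}=1/N$, then $q_k(t)=\sigma^2/N$. Hence $G\asymp\sqrt{M/s}$, and the optimal MSD is of order $\mu\sigma^2\sqrt{sM}/N$.

*Example 2: Rings and grids.* Consider the periodic grid $(\mathbb Z/n\mathbb Z)^d$, with $n\ge3$ and $N=n^d$. Each node averages uniformly over itself and its $2d$ neighbors. In this example, constants may depend on $d$.

The eigenvalues of $A$ are $(1+2\sum_{r=1}^d\cos\theta_r)/(2d+1)$, where each $\theta_r$ ranges over the $n$ equally spaced angles starting at zero. Averaging their $2t$-th powers gives the standard estimate $q_k(t)\asymp\sigma^2(t^{-d/2}+1/N)$. For $h\le\lceil1/\mu\rceil$, therefore,
$$\frac{S(h)}{\mu^2\sigma^2}\asymp\frac hN+\begin{cases}\sqrt h,&d=1,\\ \log(2h),&d=2,\\ 1,&d\ge3.\end{cases}\tag{13}$$
Substitution into (10) gives the table below. For $d=2$, we use $h^\star\ge\mu^{-1/2}$, which follows from $M\le1/\mu$.

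| Network | Size | Order of the best gain of (1) |
|---|---|---|
| Fully connected | any $N$ | $(M/s)^{1/2}$ |
| Ring | $N\le(\mu K)^{-1/2}$ | $(M/s)^{1/2}$ |
| Ring | $N\ge\mu^{-1/2}$ | $(M/s)^{1/4}$ |
| Grid, $d\ge2$ | $N\ge1/\mu$ | $1$ |

Under the step-size condition of Theorem 3, strategy (11) gains at least $M/(256sp)$ in every row. In the last row, the gain of (1) disappears altogether in the small step-size limit.

**Corollary 2 (No gain on large grids)** *Fix $d\ge2$ and $1\le s\le M$. Let $\mu\to0$ and $N\mu\to\infty$. Then*
$$\inf\mathrm{MSD}_s\big/\mathrm{MSD}_{\rm dif}\to1,$$
*where the infimum is over all convex penalties and all adaptive rules.*

**Proof.** Fix $\delta\in(0,1)$ and take $h=\lceil\delta/\mu\rceil$. Then
$$\frac{S(\infty)-S(h)}{\mu^2\sigma^2}\lesssim\frac{h^{-d/2}+1/N}{\mu}.$$
For $d=2$, the right side stays bounded while (13) diverges. For $d\ge3$, it tends to zero while (13) stays bounded away from zero. In both cases $S(h)/S(\infty)\to1$.

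By (5) and (9), the lower limit of the ratio is at least $(1-9/\lambda^2)^2/(1+\lambda\delta K)^2$. Let $\delta\to0$ and then $\lambda\to\infty$. The choice $\gamma=0$ gives the reverse inequality. ∎

## V. Conclusion

We determined the order of the best MSD available to convex-regularized diffusion LMS on every network, and showed that the $\ell_1$ penalty attains it. The sparsity gain is at most of order $\sqrt{M/s}$, and it vanishes on large grids of dimension two or more. Diffusing an internal variable and thresholding it locally restores the oracle gain up to a logarithmic factor.

The constants have not been optimized. Correlated regressors, and node-dependent regularization on inhomogeneous networks, are not covered by the matching bounds.

## Appendix A: Proofs of the Lower Bounds

### Noise representation

Fix $k$, $i$ and $h\le i$, together with deterministic weights $0\le b_t(j)\le\rho^{t-1}[P^t]_{k,j}$. Grouping the noise by the node that collected the data gives
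$$\sum_{t=1}^h\sum_jb_t(j)\eta_{j,i-t+1}=\sum_{t=1}^h\sum_l\kappa_{t,l}\big[(I-u^Tu)\bar x_{t,l}+u^Tv\big].\tag{14}$$
In each summand, $u=u_{l,i-t+1}$, $v=v_l(i-t+1)$, and
$$\kappa_{t,l}=\mu\sum_jc_{l,j}b_t(j)\le\mu\rho^{t-1}[CA^t]_{l,k}.$$
The vector $\bar x_{t,l}$ is the average of the $x_{j,i-t}$ with weights proportional to $c_{l,j}b_t(j)$. Terms with $\kappa_{t,l}=0$ are omitted. When ordered by time and then by $l$, the summands are martingale differences.

Now take the maximal weights $b_t(j)$. Let $n_{k,i}$ be the part of (14) that contains $v$, and let $n'_{k,i}$ be the remaining part. Iterating (2) yields
$$x_{k,i}=[(\rho P)^hx_{i-h}]_k+n_{k,i}+n'_{k,i}-\sum_{t=0}^{h-1}[(\rho P)^tF_{i-t}]_k.\tag{15}$$
The first three terms on the right are mutually orthogonal in $L^2$. Moreover,
$$\mathbb E\|n_{k,i}\|^2=MS_k(h),\qquad\sum_k\pi_k\mathbb E\|n'_{k,i}\|^2\le(M+1)\mu^2\sum_{t=1}^h\rho^{2t-2}X_{i-t}^2.\tag{16}$$
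For the inequality, use $\mathbb E\|(I-u^Tu)x\|^2=(M+1)\|x\|^2$ and $[CA^t]_{l,k}\le1$. Jensen's inequality gives
$$\sum_l[CA^t]_{l,k}\|\bar x_{t,l}\|^2\le\sum_j[P^t]_{k,j}\|x_{j,i-t}\|^2,$$
and it remains to average with $\pi$.

The coefficients of the $X_{i-t}^2$ in (16) add up to at most $\epsilon$. Setting $F=0$ and $h=i$ proves (5).

### The force available to a convex penalty

**Lemma 1** *Let $f$ be convex, let $g_0$ be a subgradient of $f$ at some point, and let $r>0$ and $0<\alpha<1/K$. There are an $s$-sparse unit vector $e$ and a number $R>0$ such that every subgradient $g$ at every point $w$ with $\|w-Re\|\le r$ satisfies*
$$e^Tg\ge\alpha\max\{\|g\|,\|g_0\|\}.$$

**Proof.** Every vector $g$ admits an $s$-sparse unit vector $e'$ with $g^Te'\ge\|g\|/K$, obtained from its $s$ entries of largest magnitude. We say that $e'$ is aligned with $g$.

Let $f_r(\theta)=\min_{\|x\|\le r}f(\theta+x)$, which is continuous. Given $R$, let $e$ maximize $f_r(Re)$ over the compact set of $s$-sparse unit vectors. Take $w$ and $g$ as in the statement. For every $s$-sparse unit vector $e'$, there is an $x'$ with $\|x'\|\le r$ such that
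$$f(w)\ge f_r(Re)\ge f_r(Re')=f(Re'+x')\ge f(w)+g^T(Re'+x'-w).$$
Thus $Rg^Te'\le Rg^Te+2r\|g\|$. Aligning $e'$ with $g$ gives $e^Tg\ge(1/K-2r/R)\|g\|$, which is at least $\alpha\|g\|$ for large $R$.

Next align $e'$ with $g_0$. The subgradient inequality for $g_0$ gives $f(w)\ge f_r(Re')\ge R\|g_0\|/K-c$, where $c$ does not depend on $R$. On the other hand,
$$f(w)\le f(0)+g^Tw\le f(0)+(R+r/\alpha)\,e^Tg.$$
For large $R$, these two bounds imply $e^Tg\ge\alpha\|g_0\|$. ∎

**Lemma 2** *Suppose that $D=\mathrm{MSD}_s$ is finite.*

*(i) For any adaptive rule and any $\delta>0$, some $s$-sparse $w^o$ satisfies*
$$\operatorname{avg}\Big(\sum_k\pi_k\mathbb E\|F_{k,i}\|\Big)\le\mu K\sqrt D+\delta.$$

*(ii) For fixed $\gamma$, every subgradient $g_0$ of $f$ satisfies $\gamma\|g_0\|\le K\sqrt D$.*

**Proof.** Write $x_i^\pi=\sum_k\pi_kx_{k,i}$, and define $F_i^\pi$ likewise. By (2),
$$\sum_{i=1}^n\mathbb EF_i^\pi=x_0^\pi-\mathbb Ex_n^\pi-\mu\sum_{i=0}^{n-1}\mathbb Ex_i^\pi.$$
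Since $D$ is finite, $X_n^2=O(n)$. Hence, for every $s$-sparse $w^o$ and every unit vector $e$,
$$\operatorname{avg}(e^T\mathbb EF_i^\pi)\le\mu\sqrt D.\tag{17}$$

Take $w^o=Re$ from Lemma 1, and let $B_i$ be the event that $\max_k\|x_{k,i-1}\|>r$. Then $\operatorname{avg}(\mathbb P(B_i))\le D/(r^2\min_k\pi_k)$.

Solving (2) for $F_i$ shows that $\operatorname{avg}(\sum_k\pi_k\mathbb E\|F_{k,i}\|^2)$ is bounded in terms of $D$, $M$, $\mu$ and $\sigma_{\max}$ alone. By the Cauchy–Schwarz inequality,
$$\beta_r=\operatorname{avg}\Big(\sum_k\pi_k\mathbb E\big[\|F_{k,i}\|\mathbf 1_{B_i}\big]\Big)$$
therefore tends to zero as $r\to\infty$, uniformly in the choice of $w^o$.

Outside $B_i$, the force $F_{k,i}$ is a nonnegative combination of subgradients covered by Lemma 1. Hence $e^TF_{k,i}\ge\alpha\|F_{k,i}\|$ there, and (17) gives
$$\alpha\operatorname{avg}\Big(\sum_k\pi_k\mathbb E\|F_{k,i}\|\Big)\le\mu\sqrt D+2\beta_r.$$
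For fixed $\gamma$, we also have $e^TF_{k,i}\ge\alpha\mu\gamma\|g_0\|$ outside $B_i$, so
$$\alpha\mu\gamma\|g_0\|\big(1-\operatorname{avg}(\mathbb P(B_i))\big)\le\mu\sqrt D+\beta_r.$$
Taking $r$ large and $\alpha$ close to $1/K$ proves both claims. ∎

### Proof of Theorem 1(a) and of (7)

We may assume that $D=\mathrm{MSD}_s$ is finite. Suppose that $\|F_{k,i}\|\le\mu\gamma'\sqrt M$ always holds, for some $\gamma'$. Take the inner product of (15) with $n_{k,i}$ and then take expectations. This gives
$$\sqrt{MS_k(h)}\le\|x_{k,i}\|_{L^2}+h\mu\gamma'\sqrt M\qquad(i\ge h).$$
Optimizing $h$ separately at each node, we obtain
$$D\ge M\sum_k\pi_kV_k(\gamma'),\qquad\text{and hence}\qquad D^\star\le s\gamma'^2+D.\tag{18}$$
By Lemma 2(ii), we may take $\gamma'=\sqrt{D/s}$. Thus $D^\star\le2D$, which proves Theorem 1(a).

For (7), suppose that $\varphi\ge1/3$ on $(\theta-\varepsilon,\theta+\varepsilon)$. Then $\varphi(\theta+x)\ge1/3-4x^2/(3\varepsilon^2)$ for every $x$. Let $w^o$ equal $\theta$ on a set of $s$ entries and zero elsewhere, and let $e$ be the normalized indicator of that set.

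The derivation of (17) did not use convexity, so
$$\gamma\sqrt s\Big(\frac13-\frac{4D}{3s\varepsilon^2}\Big)\le\sqrt D.$$
If $D\le s\varepsilon^2/8$, it follows that $s\gamma^2\le36D$. Then (18), with $\gamma'=\gamma$, gives $D^\star\le37D$. ∎

### Proof of Theorem 2

Again let $D=\mathrm{MSD}_s$ be finite, and take $w^o$ from Lemma 2(i). Put $a^2=MS(h)$.

Given the measurement noises, $n_{k,i}$ is an isotropic Gaussian vector whose variance is a weighted sum of squared Gaussian variables. Therefore $\mathbb E\|n_{k,i}\|^4\le9a^4$. The truncated vector $\xi=n_{k,i}\mathbf 1\{\|n_{k,i}\|\le\lambda a\}$ is symmetric and independent of $x_{i-h}$. It satisfies
$$\mathbb E\,\xi^Tn_{k,i}\ge(1-9/\lambda^2)a^2,\qquad\|\xi\|_{L^2}\le a,\qquad\|\xi\|\le\lambda a.$$

Take the inner product of (15) with $\xi$. The term containing $x_{i-h}$ has zero mean. Averaging over nodes and time, and using (16) and Lemma 2(i), gives
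$$(1-9/\lambda^2)a^2\le a\sqrt D+a\sqrt{\epsilon D}+\lambda ah(\mu K\sqrt D+\delta).$$
Letting $\delta\to0$ proves (9). The last claim follows by taking $\lambda=5$ and $h=h^\star$, since $\mu h^\star K\le2$. ∎

## Appendix B: Proof of Theorem 1(b)

Let $\gamma=\sqrt{D^\star/s}$ and $\tau=\mu\gamma$, and write $V_k=V_k(\gamma)$. This $\gamma$ is at least as large as the minimizer in (6), and $V_k(\cdot)$ is nonincreasing. Hence
$$M\sum_k\pi_kV_k\le D^\star=s\gamma^2\le MS(\infty)\le\mu M\sigma_{\max}^2.\tag{19}$$
Fix an $s$-sparse $w^o$. Steps 1 and 2 control the noise and the nonzero entries. Steps 3 to 5 treat the zero entries.

### Step 1: Fourth moments

Put $y=\rho x_{k,i-1}-\tau\operatorname{sign}(w_{k,i-1})$. On the zero entries of $w^o$, the sign term opposes the error. Therefore
$$\|y\|^2\le\rho^2\|x_{k,i-1}\|^2+2\tau\sqrt s\,\|x_{k,i-1}\|+M\tau^2\le\rho\|x_{k,i-1}\|^2+3\mu s\gamma^2.$$
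The noise $\eta_{k,i}$ has zero conditional mean, and
$$\|\eta_{k,i}\|_{L^4}^2\lesssim\mu^2M\big(\|x_{k,i-1}\|_{L^4}^2+\sigma_{\max}^2\big).$$
Expanding the fourth power gives $\|y+\eta_{k,i}\|_{L^4}^2\le\|y\|_{L^4}^2+4\|\eta_{k,i}\|_{L^4}^2$.

The combination step is an average. Thus $m_i=\max_k\|x_{k,i}\|_{L^4}^2$ satisfies, for a universal constant $c$,
$$m_i\le(\rho+c\mu^2M)m_{i-1}+3\mu s\gamma^2+c\mu^2M\sigma_{\max}^2.$$
Choose $c_0\le1/(2c)$. By (19) and Assumption 2, we have $m_i\lesssim\sigma_{\min}^2$ from some time $i_0$ onward. We consider only times after $i_0$.

Burkholder's inequality [21], followed by Minkowski's inequality, gives $\|\sum_jd_j\|_{L^4}^2\lesssim\sum_j\|d_j\|_{L^4}^2$ for real martingale differences $d_j$. Each entry of a summand in (14) has $L^4$ norm $\lesssim\kappa_{t,l}\sigma_l$. Consequently,
$$\text{every entry of every sum of the form (14) has }L^4\text{ norm}\lesssim\sqrt{S_k(h)}.\tag{20}$$

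### Step 2: Nonzero entries

The accumulated force on any entry is at most $\tau/(1-\rho)=\gamma$. By (2) and (20), each entry contributes $\lesssim\gamma^2+S(\infty)$ to the MSD. With $h=\lceil1/\mu\rceil$, relations (4) and (6) give
$$S(\infty)\le2S(h)\lesssim\sum_k\pi_kV_k+\gamma^2.$$
By (19), the nonzero entries contribute $\lesssim D^\star$ in total.

### Step 3: A time scale for each node

Fix a zero entry of $w^o$. From now on, $x_i,\eta_i\in\mathbb R^N$ denote this entry across the nodes, so that
$$x_i=P\big(\rho x_{i-1}-\tau\operatorname{sign}(x_{i-1})+\eta_i\big).\tag{21}$$
Put $\ell_k=2\sqrt{V_k}+\tau$, $Q=\sum_k\pi_k\ell_k^2$, and $Y_i^2=\sum_k\pi_k\mathbb Ex_{k,i}^2$. We will prove that
$$\operatorname{avg}(Y_i^2)\lesssim Q.\tag{22}$$
This suffices, because (19) and $M\tau^2\le s\gamma^2$ give $MQ\lesssim D^\star$.

Below, $H$ and $H'$ range over $1,2,4,\ldots$. Let $h_k$ be the smallest power of two such that $\sqrt{S_k(H)}\le2H\tau$ for all $H\ge h_k$. It exists because $S_k$ is bounded.

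If $h_k>1$, then $\sqrt{S_k(h_k/2)}>h_k\tau$, and (6) gives $\sqrt{S_k(h_k/2)}\le2\sqrt{V_k}$. In all cases, therefore,
$$h_k\tau\le\ell_k,\qquad\sqrt{S_k(H)}\le\begin{cases}\ell_k,&H<h_k,\\2H\tau,&H\ge h_k.\end{cases}\tag{23}$$

Define $L_H=\sum_{k:\,h_k\ge H}\pi_k\ell_k$. Summing geometric series and using (23), we find
$$\sum_HH\tau L_H\le2Q,\qquad\sum_HH\tau\sum_{H'\ge H}L_{H'}\le4Q.\tag{24}$$
We will use the following consequence twice. If nonnegative numbers $\omega_k(H)$ satisfy $\omega_k(H)\lesssim H\tau$ and $\sum_k\pi_k\omega_k(H)\lesssim L_H$, then
$$\sum_k\pi_k\Big(\sum_H\omega_k(H)\Big)^2\le2\sum_{k,H}\pi_k\omega_k(H)\sum_{H'\le H}\omega_k(H')\lesssim Q.\tag{25}$$

### Step 4: Decomposition of the noise

The idea is to hold recent noise in an auxiliary process. It is released once it is small enough for the attractor to absorb.

For each time interval $J$ of length $H$, define vectors $\mathrm{in}(J)$, $\mathrm{keep}(J)$ and $\mathrm{out}(J)$ in $\mathbb R^N$ recursively. For $J=\{i\}$, set $\mathrm{in}(J)=P\eta_i$. If $J$ has first half $J_1$ and second half $J_2$, set
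$$\mathrm{in}(J)=(\rho P)^{H/2}\mathrm{keep}(J_1)+\mathrm{keep}(J_2).$$
In both cases, set
$$\mathrm{keep}_k(J)=\mathbf 1\{h_k>H\}\,\mathrm{in}_k(J),\qquad\mathrm{out}_k(J)=\mathbf 1\{h_k\le H\}\,\mathrm{in}_k(J).$$

These operations only delete nonnegative weights, so (20) applies to each of these vectors and to its propagation by powers of $\rho P$. By (23),
$$\sum_k\pi_k\|\mathrm{keep}_k(J)\|_{L^4}\lesssim L_{2H}.\tag{26}$$
Multiplication by $\rho P$ does not increase a $\pi$-weighted sum of norms. Applying (26) to the two halves of $J$, and using (20) and (23), we obtain
$$\|\mathrm{out}_k(J)\|_{L^4}\lesssim H\tau,\qquad\sum_k\pi_k\|\mathrm{out}_k(J)\|_{L^4}\lesssim L_H.\tag{27}$$
For $H=1$, the second bound follows from the first, since $L_1\ge\tau$. Also, $\mathrm{out}(J)=0$ when $H>H_{\max}=\max_kh_k$.

Choose a time origin after $i_0$ and call it $0$. The binary expansion of $i$ partitions $(0,i]$ into intervals whose lengths are decreasing powers of two. Define
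$$y_i=\sum_{J\text{ in this partition}}(\rho P)^{\,i-\max J}\,\mathrm{keep}(J),\qquad o_i=\sum_{H\text{ dividing }i}\mathrm{out}\big((i-H,i]\big),$$
with $y_0=0$. Telescoping the recursive definition over the intervals that end at $i$ gives $y_i=\rho Py_{i-1}+P\eta_i-o_i$. Thus $r_i=x_i-y_i$ satisfies
$$r_i=P\big(\rho r_{i-1}-\tau\operatorname{sign}(r_{i-1}+y_{i-1})\big)+o_i.\tag{28}$$

We now bound $y_{k,i}$. The intervals of length $H<h_k$ all lie in $(i-h_k,i]$. By (20) and (23), their combined contribution has $L^4$ norm $\lesssim\ell_k$.

An interval of length $H\ge h_k$ lies in $(i-2H,i]$, so its contribution has $L^4$ norm $\lesssim H\tau$. By (26), the $\pi$-weighted sum of these norms is $\lesssim L_H$. Applying (25) gives
$$\sum_k\pi_k\mathbb Ey_{k,i}^2\lesssim Q.\tag{29}$$

### Step 5: A cubic Lyapunov function

Let $\phi(r)=|r|^3$. In this step, $c$ denotes universal constants. For all real $r$ and $y$,
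$$\phi\big(\rho r-\tau\operatorname{sign}(r+y)\big)\le\phi(r)-\tau r^2+c\tau(y^2+\tau^2).$$
Indeed, if $|r|>|y|+2\tau$, then the left side is at most $(|r|-\tau)^3\le|r|^3-\tau r^2$. Otherwise it is at most $(|r|+\tau)^3$, and $r^2\lesssim y^2+\tau^2$.

Let $U_i=\sum_k\pi_k\mathbb E\phi(r_{k,i})$. Convexity gives $\phi(r)\le\phi(r-o)+\phi'(r)o$. Using (28), Jensen's inequality for $P$, and (29), we obtain
$$U_i-U_{i-1}\le-\frac\tau2Y_{i-1}^2+c\tau Q+\sum_k\pi_k\mathbb E[\phi'(r_{k,i})o_{k,i}].\tag{30}$$

To bound the last term, let $H$ divide $i$, let $J=(i-H,i]$, and consider a node with $h_k\le H$. The last interval in the partition of $(0,i]$ has length at least $H$, so it contributes nothing to $y_{k,i}$. All other intervals are longer than $H$ and end by time $i-H$. Hence $y_{k,i}$ is determined at time $i-H$, and (26) gives
$$\sum_{k:\,h_k\le H}\pi_k\|y_{k,i}\|_{L^2}\lesssim\sum_{H'>H}L_{H'}.\tag{31}$$

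Write $r_{k,i}=\hat r+\Delta$, where $\hat r=[(\rho P)^Hx_{i-H}]_k-y_{k,i}$. Since $\hat r$ is determined at time $i-H$, we have $\mathbb E[\phi'(\hat r)\,\mathrm{out}_k(J)]=0$. By (20), (21) and (23), $\|\Delta\|_{L^4}\lesssim H\tau$. Moreover,
$$|\phi'(r_{k,i})-\phi'(\hat r)|\le3|\Delta|\big(2|r_{k,i}|+|\Delta|\big).$$

Put $\omega_{k,i}(H)=\|\mathrm{out}_k(J)\|_{L^4}$. Hölder's inequality yields
$$\mathbb E[\phi'(r_{k,i})\,\mathrm{out}_k(J)]\lesssim H\tau\,\omega_{k,i}(H)\big(\|x_{k,i}\|_{L^2}+\|y_{k,i}\|_{L^2}+H\tau\big).$$
By (27) and (31), the contribution of level $H$ to (30) is therefore at most
$$cH\tau\Big(\sum_k\pi_k\omega_{k,i}(H)\|x_{k,i}\|_{L^2}+H\tau\sum_{H'\ge H}L_{H'}\Big).\tag{32}$$

At a given physical time, (32) does not depend on the chosen origin. Average (30) over $H_{\max}$ consecutive origins, and let $\bar U_i$ be the average of the corresponding $U_i$. At each sufficiently late time, level $H\le H_{\max}$ occurs for exactly a fraction $1/H$ of the origins. This cancels the leading factor $H$ in (32).

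Summing over $H$, and using the Cauchy–Schwarz inequality with (24), (25) and (27), gives
$$\bar U_i-\bar U_{i-1}\le-\frac\tau2Y_{i-1}^2+c\tau Q+c\tau\sqrt Q\,Y_i.$$
The sequence $Y_i$ is bounded by Step 1, and $\bar U_i$ is finite and nonnegative. Averaging over time gives
$$\operatorname{avg}(Y_i^2)\lesssim Q+\sqrt{Q\operatorname{avg}(Y_i^2)}.$$
This proves (22) and completes the proof. ∎

## Appendix C: Proof of Theorem 3

We again write $x_{k,i}=w_{k,i}-w^o$ for the full error vector. Recursion (11) gives $z_i-w^o=\rho P(z_{i-1}-w^o)+P\eta_i$. Fix $k$ and $i$, and use (14) with $h=i$ and the maximal weights. Omitting the indices $(t,l)$ and writing $e=v-u\bar x$, we have
$$z_{k,i}-w^o=-\rho^iw^o+\sum\kappa\,(u^Te+\bar x),\qquad\check z_{k,i}=\sum\kappa\,\check u^Te.$$
Let
$$\Sigma=\sum\kappa^2\,\mathbb Ee^2=\sum\kappa^2\big(\sigma_l^2+\mathbb E\|\bar x\|^2\big).$$

*Isolating an isotropic noise.* In each summand, let $b$ be the unit vector along $\bar x$, chosen arbitrarily if $\bar x=0$. Let $\chi=ub$, draw an independent standard normal variable $\chi'$, and put $\xi=u^T+(\chi'-\chi)b$. Given the past, $\xi$ is a standard Gaussian vector independent of $e$, and
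$$u^Te+\bar x=e\xi+\big[(\chi-\chi')e+\|\bar x\|\big]b.$$
The bracket has conditional mean zero and conditional second moment $2\sigma_l^2+3\|\bar x\|^2$. Therefore
$$z_{k,i}-w^o=-\rho^iw^o+n+n'',\qquad n=\sum\kappa e\xi,\qquad\mathbb E\|n''\|^2\le3\Sigma.\tag{33}$$
Given the past and $e$, each increment of the pair $(n,\check z_{k,i})$ is an isotropic Gaussian vector with variance $\kappa^2e^2$. In particular, the threshold $\gamma=2\|\check z_{k,i}\|$ satisfies $\mathbb E\gamma^2=8p\Sigma$.

*The noise above the threshold.* We prove a ratio inequality in the spirit of [20]. For $\delta>0$, $a\in\mathbb R$ and $\zeta\in\mathbb R^{2p}$, define
$$R=(\|\zeta\|^2+\delta)^{1/2},\qquad\Phi(a,\zeta)=|a|^p/R^{p-2}.$$
The Laplacian of $R^{2-p}$ is at most $-p(p-2)R^{-p}$. With $y=|a|/R$, it follows that
$$\nabla^2\Phi\le p\,y^{p-2}\big[(p-1)-(p-2)y^2\big]\le2p,$$
where $\nabla^2$ denotes the Laplacian. The middle expression is maximized at $y^2=(p-1)/p$.

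By the heat equation, adding an isotropic Gaussian vector of variance $\kappa^2e^2$ raises the conditional mean of $\Phi$ by at most $p\kappa^2e^2$. Thus $\mathbb E\Phi(n_m,\check z_{k,i})\le p\Sigma$ for each entry $m$.

Now use $(|a|-2R)_+^2\le2^{2-p}\Phi(a,\zeta)$ and $M2^{2-p}\le1$. Letting $\delta\to0$ gives
$$\sum_{m=1}^M\mathbb E(|n_m|-\gamma)_+^2\le p\Sigma.\tag{34}$$

*The estimation error.* Let $n^\circ$ be $n$ with its entries clipped to $[-\gamma,\gamma]$. The vector $\operatorname{soft}(w^o+n^\circ;\gamma)-w^o$ vanishes outside the support of $w^o$, and its entries have magnitude at most $2\gamma$. Soft thresholding is nonexpansive, so (33) and (34) give
$$\|x_{k,i}\|_{L^2}\le\rho^i\|w^o\|+\sqrt{32sp\Sigma}+\sqrt{p\Sigma}+\sqrt{3\Sigma}\le\rho^i\|w^o\|+8\sqrt{sp\Sigma}.$$
With $L=128sp$, we conclude that
$$\mathbb E\|x_{k,i}\|^2\le2\rho^{2i}\|w^o\|^2+L\Sigma.\tag{35}$$

*Closing the recursion.* We prove (12) by induction on $i$, simultaneously for all nodes. It holds at $i=0$.

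The step-size condition gives $L\mu\le1/4$ and $2LS_j(\infty)\le2L\mu\sigma_{\max}^2\le\sigma_{\min}^2$ for every node $j$. By the induction hypothesis and convexity,
$$\mathbb E\|\bar x_{t,l}\|^2\le4\rho^{i-t}\|w^o\|^2+\sigma_l^2.$$
Since $\sum_l\kappa_{t,l}^2\le\mu^2\rho^{2t-2}$ and $\rho\ge1/2$, it follows that
$$\Sigma\le2S_k(\infty)+8\mu\rho^i\|w^o\|^2.$$
Substitution into (35) gives $\mathbb E\|x_{k,i}\|^2\le4\rho^i\|w^o\|^2+2LS_k(\infty)$, which is (12). ∎

## References

[1] P. Di Lorenzo and A. H. Sayed, "Sparse distributed learning based on diffusion adaptation," *IEEE Trans. Signal Process.*, 2013; arXiv:1206.3099.

[2] C. G. Lopes and A. H. Sayed, "Diffusion least-mean squares over adaptive networks: Formulation and performance analysis," *IEEE Trans. Signal Process.*, 2008.

[3] F. S. Cattivelli and A. H. Sayed, "Diffusion LMS strategies for distributed estimation," *IEEE Trans. Signal Process.*, 2010.

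[4] Y. Chen, Y. Gu, and A. O. Hero, "Sparse LMS for system identification," *Proc. IEEE ICASSP*, 2009.

[5] Y. Liu, C. Li, and Z. Zhang, "Diffusion sparse least-mean squares over networks," *IEEE Trans. Signal Process.*, 2012.

[6] B. K. Das, M. Chakraborty, and J. Arenas-García, "Sparse distributed learning via heterogeneous diffusion adaptive networks," arXiv:1410.7057.

[7] S. Vlaski, L. Vandenberghe, and A. H. Sayed, "Regularized diffusion adaptation via conjugate smoothing," arXiv:1909.09417.

[8] S. Chouvardas, G. Mileounis, N. Kalouptsidis, and S. Theodoridis, "Greedy sparsity-promoting algorithms for distributed learning," arXiv:1410.3682.

[9] A. Agarwal, S. Negahban, and M. J. Wainwright, "Stochastic optimization and sparse statistical recovery: An optimal algorithm for high dimensions," arXiv:1207.4421.

[10] J. Steinhardt, S. Wager, and P. Liang, "The statistics of streaming sparse regression," arXiv:1412.4182.

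[11] Y. Ji, G. Scutari, Y. Sun, and H. Honnappa, "Distributed (ATC) gradient descent for high dimension sparse regression," *IEEE Trans. Inf. Theory*, 2023.

[12] I. Castillo, J. Schmidt-Hieber, and A. van der Vaart, "Bayesian linear regression with sparse priors," *Ann. Statist.*, 2015.

[13] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap: The role of the topology in decentralized learning," *Proc. NeurIPS*, 2022.

[14] O. Hryniv and Y. Velenik, "Universality of critical behaviour in a class of recurrent random walks," *Probab. Theory Related Fields*, 2004.

[15] C. J. Rozell, D. H. Johnson, R. G. Baraniuk, and B. A. Olshausen, "Sparse coding via thresholding and local competition in neural circuits," *Neural Comput.*, 2008.

[16] L. Xiao, "Dual averaging methods for regularized stochastic learning and online optimization," *J. Mach. Learn. Res.*, 2010.

[17] J. C. Duchi, A. Agarwal, and M. J. Wainwright, "Dual averaging for distributed optimization: Convergence analysis and network scaling," *IEEE Trans. Autom. Control*, 2012.

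[18] Y. Wu, D. D. Boos, and L. A. Stefanski, "Controlling variable selection by the addition of pseudovariables," *J. Amer. Statist. Assoc.*, 2007.

[19] D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, 1994.

[20] R. Fefferman, R. Gundy, M. Silverstein, and E. M. Stein, "Inequalities for ratios of functionals of harmonic functions," *Proc. Natl. Acad. Sci. USA*, 1982.

[21] D. L. Burkholder, "Distribution function inequalities for martingales," *Ann. Probab.*, 1973.
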